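\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\HC}{\mathcal{H}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\LD}{\mathcal{L}^{\mathcal{D}}}
\newcommand{\LV}{\mathcal{L}^{\mathcal{V}}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\Vhat}{\widehat{\mathcal{V}}}
\newcommand{\SU}{\mathsf{SU}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{Group-based classical shadows without character theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

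\begin{abstract}
Classical shadows (CS) estimate properties of a quantum state from measurements in randomly rotated bases, and rely on inverting the associated measurement channel. West \textit{et al.} determined this channel when the rotations come from a representation of a compact group $G$ and the basis is, irrep by irrep, a non-degenerate eigenbasis of an abelian subgroup $H$. Whatever the multiplicities, it multiplies each visible copy of an irrep $V$ by $\dim V^H/\dim V$. In this work, we give a simpler proof of their theorem in its full generality. The diagonal matrices split along any decomposition of the block-diagonal operators into irreps, so the channel can be computed one irreducible summand at a time. The argument needs no character theory, no conjugacy classes and no integration over $H$. We also recover their general variance bounds in a blockwise form, which lowers the variance prefactor for permutation-invariant observables under $n$-qubit $\SU(2)$-shadows from $\frac43(n+1)^4$ to $(n+1)(2n+1)$.
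\end{abstract}

\maketitle

\section{Introduction}

A complete description of a many-body quantum state is too large to be learned in practice, but many of its expectation values can be estimated from few copies. The classical shadows (CS) framework~\cite{huang} does this by rotating each copy with a random unitary and measuring it in a fixed basis. On average, this procedure applies a known linear map to the state, the \textit{measurement channel}, which must then be inverted on a classical computer.

The random unitaries are usually drawn from a group, such as the Clifford~\cite{huang}, matchgate~\cite{zhao,wan} or orthogonal~\cite{real} group. If no irreducible representation (irrep) occurs twice in operator space, Schur's lemma makes the channel a scalar on each irrep, and a trace determines that scalar~\cite{chen}. If an irrep is repeated, symmetry leaves a whole matrix on its multiplicity space undetermined, and the same calculation gives only the trace of that matrix~\cite{heinrich}.

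West \textit{et al.}~\cite{west} overcame this obstacle by choosing the measurement basis well. Their main theorem says that, for a non-degenerate eigenbasis of an abelian subgroup $H\subseteq G$, these matrices are explicit scalars on the image of the channel. Their proof, the only one we know of, is character-theoretic. It expresses dephasing as an integral over $H$, averages each element of $H$ over its conjugacy class in $G$, and then integrates the resulting characters over $H$.

The contribution of this work is a proof that dispenses with all three operations. We show that the dephasing map already preserves every irreducible summand of the block-diagonal operators, \textit{before} any average is taken. Different copies of an irrep are therefore never coupled, and the general case is as easy as the multiplicity-free one. The proof takes three short paragraphs, and its only representation-theoretic inputs are complete reducibility and Schur's lemma. We also prove the other two theorems in the main text of Ref.~\cite{west}, both in a sharper form.

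\section{Main results}

We first fix the setting, which is that of Ref.~\cite{west}. Let $R$ be a continuous unitary representation of a compact group $G$ on a finite-dimensional complex Hilbert space $\HC$. The operator space $\LC=\End(\HC)$, with inner product $\langle X,Y\rangle=\Tr[X^\dagger Y]$, carries the unitary action
\begin{equation}
g\cdot X=\Ad_g(X)=R(g)XR(g)^\dagger .
\end{equation}
We write $\PC[S]$ for the orthogonal projector onto a subspace $S\subseteq\LC$, and $V^H$ for the vectors of a $G$-module $V$ that are fixed by a subgroup $H$. For the irrep $V^\lambda$ we set $d_\lambda=\dim V^\lambda$ and $d^H_\lambda=\dim (V^\lambda)^H$.

A CS protocol applies $R(g)$ to an unknown state $\rho$, with $g$ Haar random,\footnote{Any 3-design over $G$ may be used instead. The channel and the first two moments of the estimator are averages of polynomials of bidegree $(2,2)$ or $(3,3)$ in $R(g)$ and its conjugate, so they are unchanged.} and measures in an orthonormal basis $\WC$. Its measurement channel is
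\begin{equation}\label{eq:channel}
\MC=\E_{g\sim G}\ \Ad_g^{-1}\circ\,\AC_\WC\circ\Ad_g,
\qquad
\AC_\WC(X)=\sum_{w\in\WC}\braket{w|X|w}\ket{w}\!\bra{w}.
\end{equation}
The image $\LV$ of $\MC$ is a $G$-module, called the \textit{visible space}. We denote by $\Vhat$ the set of irreps occurring in it, and by $\PC^{\mathcal V}_\lambda$ the orthogonal projector onto its $\lambda$-isotypic component. The basis is \textit{centralizing} if $\MC$ is a linear combination of the $\PC^{\mathcal V}_\lambda$. The following class of bases was introduced in Ref.~\cite{west}.

\begin{defn}\label{def:ndcse}
Let $H\subseteq G$ be an abelian subgroup. The basis $\WC$ is a non-degenerate commuting subgroup eigenbasis (NDCSE) for $H$ if it can be partitioned into sets $\WC_b$ such that
\begin{enumerate}
\item[(a)] each $\WC_b$ spans an irreducible $G$-submodule $\HC_b\subseteq\HC$, which we call a block;
\item[(b)] every $w\in\WC$ is a joint eigenvector of $H$, say $R(h)\ket w=z_w(h)\ket w$;
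\item[(c)] each block is multiplicity-free as an $H$-module, that is, the functions $z_w$ with $w\in\WC_b$ are pairwise distinct.
\end{enumerate}
\end{defn}

Different blocks may be isomorphic, and may share eigenvalues. The block-diagonal operators form a $G$-submodule $\LD=\bigoplus_b\End(\HC_b)$ of $\LC$, whose isotypic components we denote by $\LD_\lambda$. The main theorem of Ref.~\cite{west}, together with the description of the visible space given there, reads as follows.

\begin{thm}[Theorem 1 of Ref.~\cite{west}]\label{thm:channel}
If $\WC$ is an NDCSE for $H$, then it is centralizing, with
\begin{equation}\label{eq:main}
\MC=\sum_{\lambda\in\Vhat}a^H_\lambda\,\PC^{\mathcal V}_\lambda,
\qquad a^H_\lambda=\frac{d^H_\lambda}{d_\lambda}.
\end{equation}
The visible space is the sum of those $\LD_\lambda$ for which $d^H_\lambda>0$.
\end{thm}

Our proof, written out in Appendix~\ref{sec:proofs}, can be summarized in one line. The map $\AC_\WC$ is the orthogonal projector onto the space $\Delta$ of matrices diagonal in $\WC$, and these are exactly the block-diagonal matrices fixed by $H$. So, for \textit{any} orthogonal decomposition $\LD=\bigoplus_jV_j$ into irreps,
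\begin{equation}\label{eq:oneline}
\Delta=\bigoplus_jV_j^H,
\qquad\text{and hence}\qquad
\MC=\sum_j\E_{g\sim G}\PC[g^{-1}\cdot V_j^H]=\sum_j\frac{\dim V_j^H}{\dim V_j}\,\PC[V_j].
\end{equation}
The last equality is Schur's lemma inside the single irrep $V_j$. It does not matter whether some of the $V_j$ are isomorphic.

The subgroup serves only to split $\Delta$. The same proof therefore applies whenever a splitting is available for any other reason.

\begin{cor}\label{cor:split}
Let $\WC$ be any orthonormal basis of $\HC$. Suppose that $\Delta=\bigoplus_j\Delta_j$ with $\Delta_j\subseteq V_j$, where the $V_j$ are pairwise orthogonal irreducible submodules of $\LC$. Then
\begin{equation}
\MC=\sum_j\frac{\dim\Delta_j}{\dim V_j}\,\PC[V_j].
\end{equation}
\end{cor}

We turn to sample complexity. Given the rotation $g$ and the outcome $w$, the single-shot estimator of $\Tr[\rho O]$ is
\begin{equation}
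\hat o=\Tr[\hat\rho\,O],\qquad \hat\rho=\MC^{-1}\big(g^{-1}\cdot\ket{w}\!\bra{w}\big),
\end{equation}
where $\MC^{-1}$ is the pseudo-inverse. Put $O^\lambda=\PC^{\mathcal V}_\lambda(O)$, and let $O^\lambda_b\in\End(\HC_b)$ be the $b$th diagonal block of $O^\lambda$.

\begin{thm}\label{thm:var}
For an NDCSE protocol, any state $\rho$ and any $O\in\LC$,
\begin{equation}\label{eq:two}
\Var[\hat o]\ \le\ \max_b\sum_{\lambda\in\Vhat}\frac{\|O^\lambda_b\|_2^2}{a^H_\lambda}
\ \le\ \sum_{\lambda\in\Vhat}\frac{\|O^\lambda\|_2^2}{a^H_\lambda}
\ \le\ \|O\|_2^2\max_{\lambda:\,O^\lambda\ne0}\frac1{a^H_\lambda},
\end{equation}
with an empty maximum read as zero, and
\begin{equation}\label{eq:inf}
\Var[\hat o]\ \le\ \Big\|\sum_{\lambda\in\Vhat}\frac{O^\lambda}{a^H_\lambda}\Big\|_\infty^2 .
\end{equation}
\end{thm}

Without the term involving $\max_b$, this is Theorem 2 of Ref.~\cite{west}. That term replaces a sum over blocks by a maximum, which is useful when the blocks are small and numerous.

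\section{Applications}

We give two examples. The first lies outside the hypotheses of Theorem~\ref{thm:channel}, and the second has exponentially large multiplicities.

\textit{Global Cliffords in an arbitrary basis.} Let $G$ be the $n$-qubit Clifford group and $d=2^n$. Operator space is the sum of two irreps, the multiples of the identity $I$ and the traceless operators (see, e.g., Ref.~\cite{chen}). In any orthonormal basis, $\Delta$ splits accordingly into pieces of dimensions $1$ and $d-1$. Corollary~\ref{cor:split} gives the eigenvalues $1$ and $(d-1)/(d^2-1)$, and so the familiar channel $\MC(X)=(X+\Tr[X]I)/(d+1)$~\cite{huang}. In Ref.~\cite{west} a generic such basis is the example of a centralizing basis that is not an NDCSE. Here both kinds of basis are handled by one argument.

\textit{$\SU(2)$: tensor representation.} Let $U\in\SU(2)$ act on $n$ qubits as $U^{\otimes n}$, and measure in the Schur basis~\cite{bacon}, as proposed in Ref.~\cite{west}. There are exponentially many blocks, but none has dimension above $n+1$. The first inequality of Eq.~\eqref{eq:two} then gives the following (see Appendix~\ref{sec:details}).

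\begin{thm}\label{thm:su2}
For this protocol, the estimator of any permutation-invariant operator $O$ is unbiased, and
\begin{equation}
\Var[\hat o]\le(n+1)(2n+1)\,\|O\|_\infty^2 .
\end{equation}
\end{thm}

For every $n\ge1$ this implies Theorem 3 of Ref.~\cite{west}, where the prefactor is $\frac43(n+1)^4$. Quadratic scaling was already known for a different protocol, which applies random Clifford gates after a Schur transform~\cite{sauvage}.

\section{Discussion}

The proof of Theorem~\ref{thm:channel} in Appendix C of Ref.~\cite{west} is not long, so it is worth being exact about what has been removed. That proof consists of the following steps:
\begin{enumerate}
\item[(i)] orthogonality of the characters of $H$ gives $\AC_\WC=(\E_{h\sim H}\Ad_h)\circ\PC[\LD]$;
\item[(ii)] the factor $\PC[\LD]$ is commuted past the action of $G$, and the averages over $G$ and $H$ are exchanged;
\item[(iii)] each class average $\E_{g\sim G}\Ad_{g^{-1}hg}$ is shown to be central in the commutant of $G$, and is then evaluated on the $\lambda$-isotypic as $\chi_\lambda(h)/d_\lambda$, where $\chi_\lambda$ is the character of $V^\lambda$;
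\item[(iv)] the character formula $\E_{h\sim H}\chi_\lambda(h)=d^H_\lambda$ converts the result into a dimension.
\end{enumerate}
The centrality in step (iii) is what controls the multiplicities. Our proof has no use for it, because the relevant operator is a direct sum from the outset. Step (ii) disappears, and so does step (iv), since $d_\lambda^H$ enters as the rank of a projector. Of step (i) we keep only the underlying observation that $\Delta=(\LD)^H$, which can be read off from matrix entries. What remains is one use of non-degeneracy and one use of Schur's lemma with a trace.

Neither of these two ingredients is new by itself. The link between dephasing and $H$-invariance is due to Ref.~\cite{west}. Averaging a projector inside one irrep is the standard construction of tight frames from group orbits~\cite{vale}. In the CS setting it appears in Refs.~\cite{chen,zhao}, and in Appendix F of Ref.~\cite{west}, where it is used for a variance estimate. The step we add is the splitting of $\Delta$ in Eq.~\eqref{eq:oneline}, which makes these two ingredients sufficient. Our proof of Theorem~\ref{thm:var} follows that of Ref.~\cite{west}, except that we condition on the block containing the outcome, as Ref.~\cite{sauvage} does for its own protocol.

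Finally, Ref.~\cite{west} asks whether every representation admits a centralizing basis. We do not settle this. Corollary~\ref{cor:split} does give a sufficient condition that mentions no subgroup: it is enough that $\Delta$ splits, with nonzero pieces of equal dimension in isomorphic summands. It would be interesting to know which representations admit such a basis.

\appendix

\section{Classical shadows}\label{sec:cs}

We record two standard properties of the estimator~\cite{huang,west}, which are needed only for Theorems~\ref{thm:var} and~\ref{thm:su2}. Given $g$, the outcome $w$ has probability $p(w|g)=\braket{w|g\cdot\rho|w}$, so the mean of $g^{-1}\cdot\ket{w}\!\bra{w}$ is $\MC(\rho)$. By Eq.~\eqref{eq:channel}, $\MC$ is self-adjoint and preserves Hermiticity. The same holds for $\MC^{-1}$, which is a real polynomial in $\MC$. Hence
\begin{equation}\label{eq:est}
\hat o=\langle\hat\rho,O\rangle=\braket{w|g\cdot\MC^{-1}(O)|w},
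\qquad
\E[\hat o]=\langle\MC^{-1}\MC(\rho),O\rangle=\langle\rho,\PC[\LV](O)\rangle .
\end{equation}
In particular, $\hat o$ is unbiased whenever $O\in\LV$. The variance is $\Var[\hat o]=\E|\hat o|^2-|\E\hat o|^2\le\E|\hat o|^2$.

\section{Technical preliminaries}\label{sec:prelim}

We use two textbook facts about finite-dimensional complex unitary $G$-modules~\cite{fulton}.

\begin{fact}[Complete reducibility]\label{fact:red}
Every such module is an orthogonal direct sum of irreducible submodules. In any such decomposition, the summands isomorphic to $V^\lambda$ add up to the $\lambda$-isotypic component, that is, to the sum of all submodules isomorphic to $V^\lambda$.
\end{fact}

\begin{fact}[Schur's lemma]\label{fact:schur}
A linear map $T:V\to V$ that commutes with $G$ on an irreducible module $V$ is a scalar, necessarily $\Tr[T]/\dim V$.
\end{fact}

The first holds because orthogonal complements of submodules are submodules, and an irreducible submodule projects to zero in every summand of another type. The second holds because an eigenspace of $T$ is a submodule.

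\section{Proofs of main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
\textit{Splitting.} Conjugation by $h\in H$ multiplies the entry $\braket{v|X|w}$ of an operator $X$ by $z_v(h)/z_w(h)$. Within a block, $z_v=z_w$ only if $v=w$. So an operator in $\LD$ is fixed by $H$ if and only if it is diagonal, that is, $\Delta=(\LD)^H$. Write $\LD=\bigoplus_jV_j$ as an orthogonal sum of irreducible $G$-modules. As $H$ preserves each $V_j$, an operator is fixed by $H$ if and only if all of its components are. Thus $\Delta=\bigoplus_jV_j^H$. Since the matrix units $\ket{v}\!\bra{w}$ are orthonormal, $\AC_\WC$ is the orthogonal projector onto $\Delta$, and so
\begin{equation}\label{eq:split}
\AC_\WC=\sum_j\PC[V_j^H].
\end{equation}

\textit{Averaging.} Inserting Eq.~\eqref{eq:split} into Eq.~\eqref{eq:channel} gives $\MC=\sum_j\MC_j$, where
\begin{equation}
\MC_j=\E_{g\sim G}\ \Ad_g^{-1}\circ\,\PC[V_j^H]\circ\Ad_g=\E_{g\sim G}\PC[g^{-1}\cdot V_j^H].
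\end{equation}
This is an average of projectors of rank $\dim V_j^H$ onto subspaces of $V_j$. It therefore maps into $V_j$, vanishes on $V_j^\perp$ and has trace $\dim V_j^H$. It commutes with $G$ by invariance of the Haar measure. By Fact~\ref{fact:schur},
\begin{equation}
\MC_j=\frac{\dim V_j^H}{\dim V_j}\,\PC[V_j].
\end{equation}

\textit{Collecting terms.} If $V_j\cong V^\lambda$, this coefficient is $d^H_\lambda/d_\lambda=a^H_\lambda$. Hence $\MC=\sum_\lambda a^H_\lambda\,\PC[\LD_\lambda]$. The image of this map is the sum of the $\LD_\lambda$ with $d^H_\lambda>0$. These are thus the isotypic components of $\LV$, and Eq.~\eqref{eq:main} follows.
\end{proof}

The proof applies word for word when $R$ is only projective, as Ref.~\cite{west} allows, because $\Ad$ is still a unitary representation. Condition (c) of Definition~\ref{def:ndcse} is then read as the distinctness of the functions $z_w$ within each block.

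\begin{proof}[Proof of Corollary~\ref{cor:split}]
By hypothesis $\AC_\WC=\sum_j\PC[\Delta_j]$. The averaging step used nothing about $V_j^H$ except that it is a subspace of $V_j$, so it applies with $\Delta_j$ in its place.
\end{proof}

This also covers the variant mentioned in Ref.~\cite{west} in which each block has its own subgroup $H_b$. One applies the splitting step to each $\End(\HC_b)$ separately, which gives $\Delta_j=V_j^{H_b}$ for $V_j\subseteq\End(\HC_b)$.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $B=\MC^{-1}(O)$, which equals $\sum_{\lambda\in\Vhat}O^\lambda/a^H_\lambda$ by Theorem~\ref{thm:channel}. By Eq.~\eqref{eq:est} we have $|\hat o|\le\|B\|_\infty$, and this proves Eq.~\eqref{eq:inf}.

Let $Q_b$ be the orthogonal projector of $\HC$ onto $\HC_b$, and put $X_b=Q_bXQ_b$ and $p_b=\Tr[\rho Q_b]$. Since $Q_b$ commutes with $R(g)$, every outcome $w\in\WC_b$ satisfies $p(w|g)\le p_b$ and $\hat o=\braket{w|g\cdot B_b|w}$. Therefore
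\begin{equation}
\E|\hat o|^2\le\sum_bp_b\,\E_{g\sim G}\big\|\AC_\WC(g\cdot B_b)\big\|_2^2
=\sum_bp_b\,\langle B_b,\MC(B_b)\rangle
=\sum_bp_b\sum_{\lambda\in\Vhat}\frac{\|O^\lambda_b\|_2^2}{a^H_\lambda}.
\end{equation}
For the last equality, note that the map $X\mapsto X_b$ preserves $\LD$ and commutes with $G$. Hence $O^\lambda_b\in\LD_\lambda$, and Theorem~\ref{thm:channel} applies to each term of the orthogonal sum $B_b=\sum_\lambda O^\lambda_b/a^H_\lambda$. The three inequalities of Eq.~\eqref{eq:two} now follow, in order, from $\sum_bp_b=1$, from $\|O^\lambda_b\|_2\le\|O^\lambda\|_2$, and from $\sum_\lambda\|O^\lambda\|_2^2\le\|O\|_2^2$.
\end{proof}

\section{Details of applications}\label{sec:details}

\begin{proof}[Proof of Theorem~\ref{thm:su2}]
By Schur--Weyl duality~\cite{fulton,bacon},
\begin{equation}
(\mathbb C^2)^{\otimes n}\cong\bigoplus_s\mathbb C^{2s+1}\otimes\mathbb C^{m_s},
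\end{equation}
where $s$ runs over the non-negative numbers $n/2,\,n/2-1,\ldots$, the group $\SU(2)$ acts with spin $s$ on the first factor, and the permutation-invariant operators are those of the form $\bigoplus_sA_s\otimes I$. The Schur basis consists of the vectors $\ket{s,m}\otimes\ket t$, where $m=-s,\ldots,s$ is the spin along $z$ and $\ket t$ runs over an orthonormal basis of $\mathbb C^{m_s}$. It is an NDCSE for the subgroup $H$ of rotations about the $z$ axis, with blocks $\mathbb C^{2s+1}\otimes\ket t$ of dimension at most $n+1$. Every permutation-invariant $O$ lies in $\LD$.

By the Clebsch--Gordan rule, $\End(\mathbb C^{2s+1})$ is the sum of the irreps of spin $\ell=0,1,\ldots,2s$. Each of these has a one-dimensional $H$-fixed subspace, so $1/a^H_\ell=2\ell+1\le2n+1$. Theorem~\ref{thm:channel} gives $\LV=\LD$, and the estimator is unbiased by Eq.~\eqref{eq:est}. Finally, Eq.~\eqref{eq:two} gives
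\begin{equation*}
\Var[\hat o]\le(2n+1)\max_b\|O_b\|_2^2\le(2n+1)(n+1)\,\|O\|_\infty^2 . \qedhere
\end{equation*}
\end{proof}

\end{document}
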